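\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\IP{\mathbb{P}}
\newcommand\calO{\mathcal{O}}
\newcommand\calZ{\mathcal{Z}}
\newcommand\one{\mathbf{1}}

\title{Counting the Bumps of the\\ Median-of-Means Kernel Density Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Median-of-Means kernel density estimator (MoM-KDE) was designed to remove the bumps that outliers leave in a density estimate. We ask how many bumps the median itself creates. With $n$ points in $\R^d$, $S$ blocks and bandwidth $h$, the answer is governed by $\Lambda=(S^3/(nh^{d+4}))^{1/2}$. The number of modes is estimated consistently if and only if $\Lambda\to0$. For constant $\Lambda$ we find its limit law, whose mean is an explicit polynomial. For $\Lambda\to\infty$ it is equivalent in probability to an explicit constant times $\Lambda^d$. It can diverge while every block estimate is unimodal, and it can exceed the sample size. One further convolution, at the same bandwidth, removes the extra modes.
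\end{abstract}

\section{Introduction}

Density estimates are often read through their modes, which suggest subpopulations and serve as cluster centers. An isolated outlier adds a false mode to the Kernel Density Estimator (KDE). These ``bumps'' are the motivation given by \citet{hum20} for the MoM-KDE, the pointwise median of $S$ kernel estimates computed on disjoint blocks of the sample.

The guarantees available for this estimator concern its values. \citet{hum20,hum22} study its $L_\infty$ and $L_1$ errors, \citet{wen} replace kernels by forests, and \citet{lov} consider mixing sequences. Such bounds do not limit the number of modes. Moreover, a median of smooth functions has a kink wherever it passes from one function to another, and a kink can be a local maximum. We therefore ask how many bumps the MoM-KDE has. We have not found this question in the literature.

For the ordinary KDE, the expected number of modes was obtained from the Kac--Rice formula by \citet{mmf}, \citet{mam} and \citet{km}, and on the whole line for Gaussian data by \citet{grs}. On a bounded interval, the count is asymptotically correct when $nh^5\to\infty$, and its expectation has order $(nh^5)^{-1/2}$ when $n^{-1/3}\ll h\ll n^{-1/5}$. These results use the smoothness of the estimator. For order statistics of smooth functions, the closest work is that of \citet{rb}, who compute the expected number of critical points of the $k$-nearest-neighbor distance to a Poisson process. Their description of critical points, like ours, is an instance of the Morse theory of \citet{aps}. \citet{cla} gives a worst-case bound on the local minima of levels in hyperplane arrangements.

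\paragraph{Contributions.} We determine the number of bumps of the MoM-KDE, in any dimension and in the presence of outliers, on a region where the density is positive. Up to a logarithm, $nh^{d+4}\gg1$ suffices for the KDE to have the right number of modes, and $nh^{d+4}\gg S$ suffices for all the block estimates. We prove that their median needs exactly $nh^{d+4}\gg S^3$. We obtain a limit law at this threshold and a law of large numbers beyond it, so the results describe the actual count and not only its expectation. Finally, we show that smoothing the median once more restores the condition of the KDE.

\section{The MoM-KDE and its bumps}

For a kernel $K$ and a bandwidth $h>0$, write $K_h=h^{-d}K(\cdot/h)$. The KDE built on $X_1,\dots,X_n\in\R^d$ is $\hat f_n(x)=n^{-1}\sum_iK_h(x-X_i)$.

\subsection{Outlier setup}

The indices are split into inliers $\mathcal I$ and outliers $\calO$. The inliers are i.i.d.\ with density $f$. The set $\calO$ and the outlying points are arbitrary and may change with $n$, but they are independent of the inliers and of the random partition below. We condition on them throughout. The case $\calO=\emptyset$ is allowed.

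\subsection{Counting bumps}

\begin{definition}[MoM-KDE, \citealp{hum20}]
Let $S=2k+1$ and $n=mS$. Draw a uniform partition of the indices into blocks $B_1,\dots,B_S$ of size $m$, independently of the data, and set
\[
Y_s(x)=\frac1m\sum_{i\in B_s}K_h(x-X_i),\qquad
M(x)=\operatorname{Median}\big(Y_1(x),\dots,Y_S(x)\big).
\]
\end{definition}

Normalizing $M$ does not move its modes, so we work with $M$ itself. The next definition counts a flat summit once.

\begin{definition}[Number of bumps]
For $g$ continuous and $U$ open, $N(g;U)$ is the supremum of the number of pairwise disjoint compact sets $C\subset U$ such that $\max_Cg>\max_{\partial C}g$.
\end{definition}

This number lies between the number of strict local maxima and the number of all local maxima in $U$. It is superadditive over disjoint open sets. It is also lower semicontinuous in $g$ for locally uniform convergence.

\begin{example}[The median creates bumps]
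The parabolas $4x-x^2$, $-4x-x^2$ and $1-x^2$ have one bump each, as does their mean. Their median is $\min(4|x|,1)-x^2$. It has two bumps, at the crossing points $x=\pm1/4$.
\end{example}

\subsection{The limiting field}

At distances of order $h/S$, the centered block estimates look like random hyperplanes. Let $\gamma$ be the standard Gaussian density on $\R^d$, and let $\Pi$ be a Poisson process on $\R\times\R^d$ with intensity $da\,\gamma(v)dv$. A point $(a,v)$ stands for the plane $t\mapsto a+v\cdot t$. Define
\begin{equation}\label{eq:levels}
W(t,u)=\sum_{(a,v)\in\Pi}\big(\one\{a+v\cdot t\le u\}-\one\{a<0\}\big),\qquad
L_i(t)=\min\{u:W(t,u)\ge i+1\}.
\end{equation}
The \emph{levels} $(L_i)_{i\in\mathbb Z}$ list the planes above each $t$ in increasing order. Almost surely, on a bounded set each level is an order statistic of finitely many planes.

We write $L$ for the level $L_0$ of $\Pi\cup\{(0,v_0)\}$, where $v_0\sim\gamma$ is independent of $\Pi$. For $d=1$, this is the path of a tagged particle among elastic collisions \citep{har,spi}.

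\section{Theoretical analysis}

\subsection{Setup and assumptions}

We count bumps in a fixed bounded open set $D$, and all limits are taken as $n\to\infty$.

\begin{itemize}
\item[] \textbf{Assumption 1.} (Density) $f$ is $C^2$ with bounded derivatives of order at most two, and $f>0$ on $\bar D$. The set $\calZ$ of its critical points in $\bar D$ is nonempty and contained in $D$, and $H_z=\nabla^2f(z)$ is invertible for every $z\in\calZ$.
\item[] \textbf{Assumption 2.} (Kernel) $K$ is a rotation-invariant $C^3$ density with $\nabla^2K(0)\ne0$. Its derivatives of order at most three are bounded and integrable.
\item[] \textbf{Assumption 3.} (Parameters) $|\calO|\le S$, $S\to\infty$, $h\to0$, $mh^{d+2}\to\infty$ and $mh^d/\log^2n\to\infty$.
\end{itemize}

The Gaussian kernel satisfies Assumption 2. The condition $mh^{d+2}\to\infty$ says that one block estimates $\nabla f$ consistently. Let $N_f$ be the number of local maxima of $f$ in $D$, and put
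\[
R_0=\int K^2,\qquad R_1=\int(\partial_1K)^2,\qquad
\Lambda=\sqrt{\frac{S^3}{nh^{d+4}}},\qquad
\lambda_z=R_1\sqrt{\frac{f(z)}{2\pi R_0}}\;\Lambda .
\]
Let $v_0,\dots,v_d$ be i.i.d.\ with density $\gamma$, and let $G_j$ be the $j\times d$ matrix with rows $v_1-v_0,\dots,v_j-v_0$. For $H$ symmetric and invertible, $0\le j\le d$ and $b\in\R^d$, define
\[
c_j(H)=\frac{\E\big[|\det(G_jH^{-1}G_j^\top)|\,\one\{H\prec0\text{ on }\ker G_j\}\big]}{j!\,(j+1)!},\qquad
\rho(b)=\frac{\E\big[|\det G_d|\,\one\{-b\in\operatorname{conv}(v_0,\dots,v_d)\}\big]}{(d+1)!}.
\]
The columns of $G_j$ are independent Gaussian vectors whose covariance has determinant $j+1$. The Cauchy--Binet formula therefore gives $\E\det(G_jBG_j^\top)=(j+1)!\,e_j(B)$ for symmetric $B$, where $e_j$ is the $j$-th elementary symmetric polynomial of the eigenvalues. Since the simplex in $\rho$ has volume $|\det G_d|/d!$, we get
\begin{equation}\label{eq:const}
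c_0(H)=\one\{H\prec0\},\quad c_d(H)=\frac1{d!\,|\det H|},\quad
c_j(H)=\frac{e_j(-H^{-1})}{j!}\ \text{ if }H\prec0,\quad \int\rho=\frac1{d!}.
\end{equation}

\subsection{Number of bumps of the MoM-KDE}

We begin with a standard benchmark.

\begin{lemma}[Before taking the median]\label{lem:kde}
Let Assumptions 1 to 3 hold. If $nh^{d+4}/\log n\to\infty$, then $\IP(N(\hat f_n;D)=N_f)\to1$. If $nh^{d+4}/(S\log n)\to\infty$, then $\IP(N(Y_s;D)=N_f\text{ for all }s)\to1$.
\end{lemma}

In this range the outliers are too few to create a bump in $D$. The main result shows that the median can create many.

\begin{proposition}[Bumps of the MoM-KDE]\label{prop:main}
Let Assumptions 1 to 3 hold.
\begin{enumerate}
\item[(i)] $\IP(N(M;D)=N_f)\to1$ if and only if $\Lambda\to0$.
\item[(ii)] Suppose that $\calZ=\{z\}$ and $\lambda_z\to\lambda_\infty\in(0,\infty)$. Then $N(M;D)$ converges in law to the number $N_\infty$ of bumps of $t\mapsto L(t)+t^\top H_zt/(2\lambda_\infty)$ on $\R^d$, and
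\[
\E N_\infty=\sum_{j=0}^dc_j(H_z)\lambda_\infty^j .
\]
\item[(iii)] If $\Lambda\to\infty$, then, in probability,
\[
\frac{N(M;D)}{\Lambda^d}\longrightarrow
\frac1{d!}\left(\frac{R_1^2}{2\pi R_0}\right)^{d/2}\sum_{z\in\calZ}\frac{f(z)^{d/2}}{|\det H_z|}.
\]
\end{enumerate}
\end{proposition}

The sum in (iii) runs over all critical points. Thus saddles and local minima of $f$ produce false modes according to the same formula as true modes.

The power $S^3$ has a simple origin. Almost everywhere, the gradient of $M$ is that of a single block, so its noise has order $(S/(nh^{d+2}))^{1/2}$. This noise dominates $\nabla f$ within a distance of the same order from a critical point. The median changes block over distances of order $h/S$, and $\Lambda$ is the ratio of these two lengths.

The proof, in the appendix, has two halves. A Kac--Rice bound over groups of tied blocks controls the count from above. Local convergence to $L$, together with an ergodic theorem for the maxima of $L$, gives the matching lower bound.

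\begin{proposition}[A second smoothing]\label{prop:smooth}
Let Assumptions 1 to 3 hold, and let $\psi$ be a compactly supported $C^2$ density. If $nh^{d+4}/\log n\to\infty$, then $\IP(N(\psi_h*M;D)=N_f)\to1$.
\end{proposition}

This step preserves the known $L_\infty$ rates, because $\|\psi_h*M-f\|_\infty\le\|M-f\|_\infty+O(h^\alpha)$ when $f$ is $\alpha$-H\"older, $0<\alpha\le1$.

\section{Worked examples}

The statements of this section follow from the results above and involve no simulation.

\paragraph{Choice of the bandwidth.} Take $S\asymp n^\beta$ with $0<\beta<1$. Assumption 3 holds for each bandwidth below. The first is the choice of \citet{hum20} for Lipschitz densities, and the second balances bias and variance within a block for $C^2$ densities.

\begin{center}
\begin{tabular}{lll}
\toprule
Bandwidth & Order of $N(M;D)$ & Correct count by Lemma \ref{lem:kde}\\
\midrule
$(S\log n/n)^{1/(d+2)}$ & $(S/h)^d(\log n)^{-d/2}$ & KDE, if $\beta>2/(d+4)$\\
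$(S/n)^{1/(d+4)}$ & $S^d$ & KDE\\
$(S^2/n)^{1/(d+4)}$, $\beta<1/2$ & $S^{d/2}$ & KDE and all blocks\\
\bottomrule
\end{tabular}
\end{center}

In the second row, the usual choice $S=2|\calO|+1$ guards against $|\calO|$ outliers and creates of the order of $|\calO|^d$ bumps. If $\beta>1/d$, there are more bumps than observations. For $d=1$, standard Gaussian $f$ and $K$, and $0\in D$, the ratio $N(M;D)/S$ tends to approximately $0.067$.

\paragraph{Choice of the number of blocks.} Since $h\to0$, some bandwidth allowed by Assumption 3 gives the correct count if and only if $S=o(n^{1/3})$. After the second smoothing, any $S=o(n/\log^2n)$ can be used, provided $h$ tends to zero slowly enough.

\section{Conclusion}

The pointwise median removes the bumps of outliers, but it creates its own near every critical point of the density unless $S^3=o(nh^{d+4})$. These bumps are shallow, which is why norm bounds do not detect them. A method that relies on the modes of the MoM-KDE should smooth it first. We have not treated even $S$, regions where $f$ vanishes, or outliers chosen after seeing the inliers and the blocks.

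\appendix
\begin{center}\large APPENDIX\end{center}

\section{Technical proofs}

\subsection{Notation and proof of Lemma \ref{lem:kde}}

The constants $c,C>0$ may change from line to line, and $n$ is large. Let $o_s=|B_s\cap\calO|$. Since $\IP(o_s\ge i)\le\binom{|\calO|}{i}S^{-i}\le1/i!$, we have $\max_so_s\le\log n$ with probability tending to one. We condition on an arbitrary partition with this property. The $Y_s$ are then independent.

Let $f_h=K_h*f$, which tends to $f$ in $C^2$ on compact sets. Fix $z\in\calZ$, write $H=H_z$ and $\lambda=\lambda_z$, and let $x_h\to z$ be the critical point of $f_h$ near $z$. Put
\[
\nu=mh^d,\quad \varphi_0=\frac1{\sqrt{2\pi}},\quad
\sigma^2=\frac{f(z)R_0}{\nu},\quad \tau^2=\frac{f(z)R_1}{\nu h^2},\quad
\delta=\frac{\sigma}{\varphi_0S},\quad \ell=\frac\delta\tau .
\]
Then $\tau\to0$, $\ell\asymp h/S$ and $\lambda=\tau/\ell=\varphi_0S\tau^2/\sigma$. Define the fields $Z_s,\xi_s,\eta_s$ by
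\[
Y_s=f_h+\sigma Z_s,\qquad \nabla Y_s=\nabla f_h+\tau\xi_s,\qquad
\nabla^2Y_s=\nabla^2f_h+(\tau/h)\eta_s .
\]
At a point $x$, each coordinate $V$ of $Z_s$, $\xi_s$, $\eta_s$ or $h\nabla\eta_s$ is a constant multiple of
\begin{equation}\label{eq:sum}
\nu^{-1/2}\sum_{i\in B_s}\Big[g\Big(\frac{x-X_i}h\Big)-\int g\Big(\frac{x-y}h\Big)f(y)\,dy\Big],
\end{equation}
where $g$ is a derivative of $K$ of order at most three. The outliers contribute a deterministic $O(o_s/\sqrt\nu)=o(1)$. The other brackets are bounded and centered, with variance $O(h^d)$. Bernstein's inequality gives, uniformly in $s$ and $x$,
\begin{equation}\label{eq:bern}
\IP(|V|>u)\le C\exp\big(-c\min(u^2,u\sqrt\nu)\big).
\end{equation}
In particular, all moments of $V$ are bounded. The derivatives of $Y_s$ and $f_h$ up to order three are at most $Ch^{-d-3}\le Cn^2$. A union bound on a grid of polynomial size therefore yields
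\begin{equation}\label{eq:unif}
\max_s\sup_{\bar D}\big(|Z_s|+|\xi_s|+|\eta_s|\big)=O_\IP(\sqrt{\log n}).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:kde}]
By Assumption 1, a function close enough to $f$ in $C^2(\bar D)$ has exactly $N_f$ bumps in $D$. Since $\tau/h\asymp(mh^{d+4})^{-1/2}$, the claim about blocks follows from \eqref{eq:unif}. The same argument for the whole sample bounds $\|\hat f_n-f_h\|_{C^2(\bar D)}$ by $O_\IP(\sqrt{\log n/(nh^{d+4})})+O(|\calO|/(nh^{d+2}))$, which tends to zero.
\end{proof}

\subsection{Two local limit estimates}

\begin{lemma}\label{lem:llt}
One can condition each block on an event, where the $S$ events hold together with probability tending to one, so that the blocks remain independent and the following hold.
\begin{enumerate}
\item[(a)] For $x\in\bar D$, the vector $(Z_s,\xi_s)(x)$ has a continuous density $p_{s,x}(u,v)$. For every $q$, the measure $\E[(1+|\eta_s(x)|)^d;(Z_s,\xi_s)(x)\in\cdot\,]$ has density at most $C_q(1+|u|+|v|)^{-q}$.
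\item[(b)] If $x_n\to x$ in $\bar D$, then $p_{s,x_n}$ converges to the density of $\mathcal N(0,\frac{f(x)}{f(z)}I_{d+1})$, uniformly in $s,u,v$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\nabla K(0)=0$ and $\nabla^2K(0)=\kappa I$ with $\kappa\neq0$. For a unit vector $(\omega_0,\omega')$, the phase $\phi=\omega_0K+\omega'\cdot\nabla K$ satisfies $\nabla\phi(0)=\kappa\omega'$ and $\partial_1^2\phi(0)=\kappa\omega_0+O(|\omega'|)$. Hence there is $a>0$ such that, for each unit vector, either some $|\partial_i\phi|$ or $|\partial_1^2\phi|$ is at least $c$ throughout $[-a,a]^d$.

Let $\chi$ be the characteristic function of $(K,\nabla K)(U)$, where $U$ is uniform on any axis-parallel subcube of side $a$. Integration by parts in the first case, and van der Corput's second derivative test in the second, give $|\chi(\omega)|\le C|\omega|^{-1/2}$. Iterating the inequality $1-|\chi(2\omega)|^2\le4(1-|\chi(\omega)|^2)$ then gives $1-|\chi(\omega)|^2\ge c\min(|\omega|^2,1)$. Together these imply
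\begin{equation}\label{eq:cf}
|\chi(\omega)|\le(1+|\omega|^2)^{-c}.
\end{equation}

Consider the cubes $Q$ of a grid of side $ah$ that meet $\bar D$. On them, $f>\theta:=\frac12\min_{\bar D}f$. Generate each inlier as follows. With probability $\theta|Q|$, give it the label $Q$ and draw it uniformly in $Q$. With the remaining probability, draw it from the residual density. Condition each block on containing every label at least $2n_0$ times, where $n_0=\lfloor\theta a^d\nu/8\rfloor$. By Chernoff's bound, the total failure probability is at most $CSh^{-d}e^{-c\nu}\to0$. The moments of \eqref{eq:sum} remain bounded.

Let $x\in Q$ and write $T=(Z_s,\xi_s,\eta_s)(x)=T_0+T_1+T_2$. Here $T_1$ and $T_2$ are the centered contributions of the first $n_0$ and the next $n_0$ points with label $Q$. The three terms are independent. The moments of $T_1$ and $T_2$ are bounded, hence so are those of $T_0$. By \eqref{eq:cf}, the $(Z,\xi)$-components of $T_1$ and $T_2$ have characteristic functions bounded by
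\[
(1+c|\omega|^2/\nu)^{-c\nu}\le(1+c'|\omega|^2)^{-d-2}.
\]
Their densities are thus uniformly bounded and uniformly Lipschitz, and so is $p_{s,x}$.

Now use $(1+|T|)^{q+d}\le C(1+|T_0+T_1|)^{q+d}+C|T_2|^{q+d}$. Integrating first over $T_2$ in the first term and over $T_1$ in the second shows that $\E[(1+|T|)^{q+d};(Z_s,\xi_s)\in\cdot\,]$ has a bounded density. This proves (a).

By symmetry, $\int K\partial_iK=0$ and $\int\partial_iK\partial_jK=R_1\one\{i=j\}$. Lindeberg's theorem gives the weak convergence in (b) along any sequence of blocks, and the conditioning does not affect it. The Lipschitz bound and (a) make the convergence of the densities uniform.
\end{proof}

We keep this conditioning until the end of the proof of Proposition \ref{prop:main}. It does not change limits in law or in probability.

\begin{lemma}\label{lem:rank}
Let $\pi_{J,x}(u)$ be the probability that exactly $k$ of the $Z_s(x)$, $s\notin J$, are below $u$. For $|J|\le d+1$ and $x\in\bar D$, the measures $S\pi_{J,x}(u)(1+|u|)^{-2}du$ have uniformly bounded mass. If $x_n\to z$, they converge weakly, for any sequence of such sets $J$, to a mass $1/\varphi_0$ at zero.
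\end{lemma}

\begin{proof}
Let $x_n\to x$, and drop $x_n$ from the notation. By Lemma \ref{lem:llt}, the densities $p_s$ of the $Z_s$ converge uniformly to a centered normal density $\varphi$. Fix $\varepsilon\in(0,1)$. Hoeffding's inequality gives $\pi_J(u)\le e^{-c_\varepsilon S}$ for $|u|\ge\varepsilon$. It also shows that the $(k+1)$-th smallest of the $Z_s$, $s\notin J$, lies in $[-\varepsilon,\varepsilon]$ with probability tending to one. This order statistic has density $\sum_{s\notin J}p_s\pi_{J\cup\{s\}}$.

For a sum $B$ of independent Bernoulli variables, Fourier inversion gives
\[
|\IP(B=k)-\IP(B=k-1)|\le\int_{-\pi}^\pi|\omega|e^{-(1-\cos\omega)\operatorname{Var}B}\,d\omega\le\frac C{\operatorname{Var}B}.
\]
Thus $\pi_{J\cup\{s\}}=\pi_J+O(1/S)$ on $[-1,1]$, and $\int_{-\varepsilon}^\varepsilon\pi_J\sum_{s\notin J}p_s=1+O(\varepsilon)+o(1)$. Letting $\varepsilon\to0$ shows that the measures tend to a mass $1/\varphi(0)$ at zero. The uniform bound follows by compactness of $\bar D$.
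\end{proof}

\subsection{The upper bound}

\begin{lemma}\label{lem:upper}
$\E N(M;D)\le\sum_{z\in\calZ}\sum_{j=0}^dc_j(H_z)\lambda_z^j+o\big((1+\Lambda)^d\big)$.
\end{lemma}

\begin{proof}
\emph{Step 1: general position.} Add $\varepsilon(\alpha_s+\beta_s\cdot x)$ to $Y_s(x)$, where the $(\alpha_s,\beta_s)$ are independent standard Gaussian vectors. Lemmas \ref{lem:llt} and \ref{lem:rank} remain valid uniformly in $0<\varepsilon\le\sigma/n$. By lower semicontinuity of $N$ and Fatou's lemma as $\varepsilon\to0$, it suffices to bound the expected number of all local maxima of the perturbed median, uniformly in such $\varepsilon$. We keep the same notation for the perturbed fields. By covering $D$, it suffices to treat, for each $z$, an open set $U\subset D$ whose closure contains $z$ and no other point of $\calZ$.

For $J=\{s_0,\dots,s_j\}$ with $j\le d$, and positive weights $(w_s)_{s\in J}$ summing to one, set
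\[
\Phi_J(x,w)=\Big(\big(Z_{s_i}(x)-Z_{s_0}(x)\big)_{1\le i\le j},\ \ b_n(x)+\sum_{s\in J}w_s\xi_s(x)\Big),\qquad b_n=\frac{\nabla f_h}{\tau}.
\]
We use $w_{s_1},\dots,w_{s_j}$ as coordinates on the simplex, which then has volume $1/j!$. For each $(x,w)$, the value $\Phi_J(x,w)$ is a surjective affine function of the perturbation. By the parametric form of Sard's theorem, almost surely every zero of $\Phi_J$ is nondegenerate. The zeros are therefore countable. They depend only on the blocks in $J$, so almost surely no other block is tied with those of $J$ at a zero.

\emph{Step 2: local maxima.} Let $x$ be a local maximum of $M$, and let $T=\{s:Y_s(x)=M(x)\}$. Near $x$, the function $M$ is the $r$-th smallest of $(Y_s)_{s\in T}$ for some $r$. Hence $x$ is a local maximum of $\min_{s\in T}Y_s$, and zero is a convex combination of the corresponding gradients. By Carath\'eodory's theorem, $\Phi_J(x,w)=0$ for some $J\subset T$ and some $w$. Step 1 forces $J=T$.

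If $r\ge2$, the same argument applies to $T$ with one element removed, which contradicts $J=T$. Thus $r=1$, and exactly $k$ blocks lie strictly below $M(x)$.

Let $G$ have rows $\xi_{s_i}-\xi_{s_0}$, and let $H_w=\sum_Jw_s\nabla^2Y_s$. Then
\begin{equation}\label{eq:jac}
|\det D\Phi_J|=\left|\det\begin{pmatrix}(\tau/\sigma)G&0\\ H_w/\tau&G^\top\end{pmatrix}\right|
=\tau^{-d}\Big(\frac{\lambda}{\varphi_0S}\Big)^j\det(GG^\top)\,\big|\det(H_w|_{\ker G})\big|,
\end{equation}
where $H_w|_{\ker G}$ is the restricted quadratic form. At our local maximum, $G$ has rank $j$. The blocks of $J$ agree on a manifold with tangent space $\ker G$. On this manifold, $M$ coincides near $x$ with $\sum_Jw_sY_s$, whose gradient vanishes at $x$. So $H_w\preceq0$ on $\ker G$, and nondegeneracy gives $H_w\prec0$ there.

\emph{Step 3: the Kac--Rice bound.} Let $\Psi(A,G)$ be $\det(GG^\top)$ times the product of the negative parts of the eigenvalues of $A|_{\ker G}$. The conditions found in Step 2 are open in $(x,w)$. By the inverse function theorem and Fatou's lemma, the expected number of local maxima in $U$ with tied set $J$ is at most
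\begin{equation}\label{eq:kr}
\tau^{-d}\Big(\frac{\lambda}{\varphi_0S}\Big)^j\liminf_{r\to0}\int_U\!\int
\frac{\E\big[\Psi(H_w,G)\,\pi_{J,x}(Z_{s_0})\,\one\{\|\Phi_J\|_\infty<r\}\big]}{(2r)^{d+j}}\,dw\,dx .
\end{equation}
Here the blocks outside $J$ have been integrated out. Since $\tau/h\asymp\lambda/S$, Weyl's inequality gives
\begin{equation}\label{eq:weyl}
\Psi(H_w,G)\le\Psi(\nabla^2f_h(x),G)+C|G|^{2j}\prod_{s\in J}(1+|\eta_s|)^d\sum_{i=1}^{d-j}(\lambda/S)^i .
\end{equation}

The change of variables $(Z_s,\xi_s)_{s\in J}\mapsto(Z_{s_0},G,\Phi_J)$ preserves volume. By Lemma \ref{lem:llt}(a) and dominated convergence, the first term of \eqref{eq:weyl} contributes $\lambda^jS^{-j-1}\tau^{-d}\int_U\int I_J\,dw\,dx$ to \eqref{eq:kr}, where
\[
I_J(x,w)=\varphi_0^{-j}\iint S\pi_{J,x}(u)\,\Psi(\nabla^2f_h(x),G)\prod_{s\in J}p_{s,x}(u,v_s)\,du\,dG .
\]
The vectors $v_s$ are determined by their differences $G$ and by $\sum_Jw_sv_s=-b_n(x)$. In particular, $\max_s|v_s|\ge c(|G|+|b_n(x)|)$. Lemmas \ref{lem:llt}(a) and \ref{lem:rank} therefore give $I_J\le C(1+|b_n(x)|)^{-d-1}$. The same bound holds for the second term of \eqref{eq:weyl}, with the extra factor $\sum_i(\lambda/S)^i$.

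\emph{Step 4: the limit.} Substitute $x=x_h+\tau H^{-1}b$. Then $b_n(x)\to b$ for fixed $b$, and $|b_n(x)|\ge c|b|$ on $U$. By Lemmas \ref{lem:llt} and \ref{lem:rank}, $I_J\to\int\Psi(H,G)\prod_J\gamma(v_s)\,dG$, where now $\sum_Jw_sv_s=-b$. Integration over $b$ removes this constraint. Dominated convergence gives, uniformly in $J$,
\[
\tau^{-d}\int_U\!\int I_J\,dw\,dx\longrightarrow\frac{\E\Psi(H,G_j)}{j!\,|\det H|}=(j+1)!\,c_j(H).
\]
The equality uses the Schur complement identity $\det(GG^\top)|\det(H|_{\ker G})|=|\det H|\,|\det(GH^{-1}G^\top)|$.

There are at most $S^{j+1}/(j+1)!$ sets $J$ of size $j+1$, so the first term contributes at most $(c_j(H)+o(1))\lambda^j$ in total. The second contributes at most $C\lambda^j\sum_{i=1}^{d-j}(\lambda/S)^i\le C(1+\lambda)^d/S$.
\end{proof}

\subsection{Bumps of the limiting field}

\begin{lemma}\label{lem:limit}
(a) For $\mu>0$, $\E N\big(L+t^\top Ht/(2\mu);\R^d\big)\ge\sum_jc_j(H)\mu^j$.

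(b) For $b\in\R^d$ and $Q_R=(-R/2,R/2)^d$,
\[
\epsilon_R(b):=\E\big(\rho(b)-R^{-d}N(L+b\cdot t;Q_R)\big)_+\longrightarrow0\qquad\text{as }R\to\infty .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: stationarity.} Each point $(a,v)$ of $\Pi$ corresponds to the level that takes the value $a$ at $t=0$. The Mecke formula \citep[Chapter 4]{lp} gives, for measurable $F\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_iF(L_i)=\int_\R\E F(u+L)\,du .
\end{equation}
The shear $(a,v)\mapsto(a+v\cdot t_0,v)$ preserves the law of $\Pi$. It turns the levels into the functions $L_i(t_0+\cdot)$, up to relabeling. Taking $F(g)=\one\{g(t_0)\in[0,1]\}F_0(g(t_0+\cdot)-g(t_0))$ in \eqref{eq:mecke} shows that $L$ has stationary increments.

Let $q$ be a polynomial of degree at most two. By \eqref{eq:mecke}, the expected number of strict local maxima of $L+q$ in a set $B$ equals the expected number of pairs $(i,t)$ such that $t\in B$ is a strict local maximum of $L_i+q$ and $L_i(t)\in[0,1]$.

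\emph{Step 2: first moments.} Let $A=H/\mu$ and $q(t)=t^\top At/2$. Suppose that $j+1$ planes, with slopes $v_0,\dots,v_j$ and difference matrix $G$, meet at $(t,u)$. Suppose also that $\sum_sw_sv_s+At=0$ for positive weights summing to one, and that $A\prec0$ on $\ker G$. Then
\[
\min_s(v_s+At)\cdot y\le-c|Gy|,\qquad y^\top Ay\le-c|y|^2+C|Gy||y| .
\]
So the minimum of these planes, plus $q$, has a strict local maximum at $t$. Almost surely no other plane passes through $(t,u)$, and this minimum is locally a level.

Given the slopes, the intercepts are $a_s=u+v_s\cdot A^{-1}\sum_iw_iv_i$. This affine map of $(u,w)$ has Jacobian $|\det(GA^{-1}G^\top)|$. The intercepts with $u\in[0,1]$ thus fill a volume $\mu^j|\det(GH^{-1}G^\top)|/j!$. By the multivariate Mecke formula, the expected number of such unordered sets of planes is $c_j(H)\mu^j$. This proves (a).

For $q(t)=b\cdot t$, take $d+1$ planes with $-b$ in the interior of the convex hull of their slopes. The map from their meeting point $(t,u)$ to their intercepts has Jacobian $|\det G|$. Hence the strict local maxima of $L+b\cdot t$ form a stationary point process of intensity at least $\rho(b)$. The intensity is finite, because each such maximum is a point where $d+1$ planes meet, and almost surely no $d+2$ planes meet.

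\emph{Step 3: the ergodic limit.} Let $n_b(g;B)$ be the number of strict local maxima of $g+b\cdot t$ in $B$. The mean ergodic theorem for stationary point processes \citep[Section 12.2]{dvj} provides a functional $\vartheta$, depending only on increments, such that for every cube $Q$,
\begin{equation}\label{eq:erg}
n_b(L;rQ)/|rQ|\longrightarrow\vartheta(L)\quad\text{in }L^1\text{ as }r\to\infty .
\end{equation}
We have $\E\vartheta(L)\ge\rho(b)$, so (b) follows if $\vartheta(L)$ is constant.

Let $(a,v)$ be an independent standard Gaussian point, and let $L_0'$ be the level of index zero of $\Pi'=\Pi\cup\{(a,v)\}$. By \eqref{eq:mecke}, the law of $L_0-L_0(0)$ is absolutely continuous with respect to that of $L$. By the Mecke formula, the law of $\Pi'$ is absolutely continuous with respect to that of $\Pi$. So \eqref{eq:erg} holds in probability for both $L_0$ and $L_0'$.

Next, $\sup_{|t|\le r}|L_0(t)|=o_\IP(r)$. To see this, fix $t_0$ and $\varepsilon>0$, and let $u=\varepsilon r(1+\E|v|)$. For all $|t-rt_0|\le\varepsilon r$,
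\[
W(t,u)\ge\sum_{(a',v')\in\Pi}\big(\one\{a'+rv'\cdot t_0+\varepsilon r|v'|\le u\}-\one\{a'<0\}\big).
\]
The right side has mean $\varepsilon r$ and variance $O(r)$. Hence $L_0\le u$ on this ball with probability tending to one. The bound $L_0\ge-u$ is symmetric, and a finite covering proves the claim.

\emph{Step 4: the limit is constant.} Fix a closed cube $Q$ with rational corners, and consider the event that $a\,(v\cdot t)>0$ for all $t\in Q$. On this event, up to a vanishing probability, the added plane lies strictly above $L_0$ on $rQ$ if $a>0$, and strictly below it if $a<0$. In both cases \eqref{eq:levels} gives $L_0'=L_0$ on $rQ$. Therefore $\vartheta(L_0')=\vartheta(L_0)$ almost surely on the event. The union of these countably many events has probability one.

The Poisson Poincar\'e inequality \citep[Theorem 18.7]{lp} states that, for square-integrable $F$,
\[
\operatorname{Var}F(\Pi)\le\iint\E\big[F(\Pi\cup\{(a,v)\})-F(\Pi)\big]^2\,da\,\gamma(v)dv .
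\]
Applied to $\arctan\vartheta(L_0)$, it shows that $\vartheta(L_0)$ is almost surely constant. Every level has index zero after a suitable rational shift of all intercepts, and these shifts preserve the law of $\Pi$. So all the $\vartheta(L_i)$ equal this constant. By \eqref{eq:mecke}, so does $\vartheta(L)$.
\end{proof}

\subsection{Local convergence of the median}

\begin{lemma}\label{lem:local}
Suppose that $x_n\to z$, $\nabla f_h(x_n)/\tau\to b$ and $1/\lambda\to\kappa\in[0,\infty)$. Then, in law for locally uniform convergence,
\[
\frac{M(x_n+\ell t)-M(x_n)}{\delta}\Longrightarrow L(t)+b\cdot t+\frac\kappa2\,t^\top Ht .
\]
\end{lemma}

\begin{proof}
Fix $q>d$. Morrey's inequality on a ball of radius $h$, with the moment bounds for $\eta_s$ and $h\nabla\eta_s$, gives $\E\sup_{|x-x_n|\le h}|\eta_s(x)|^q\le C$. The largest of these $S$ suprema is thus $O_\IP(S^{1/q})$.

Let $u^*$ be the median of the $Z_s(x_n)$, and put $a_s=\varphi_0S(Z_s(x_n)-u^*)$ and $v_s=\xi_s(x_n)$. Recall that $\ell^2/\delta=1/\lambda$ and $\ell/h\asymp1/S$. Taylor's formula gives, uniformly in $s$ and $|t|\le R$,
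\[
\frac{Y_s(x_n+\ell t)-M(x_n)}\delta=a_s+v_s\cdot t+b\cdot t+\frac\kappa2\,t^\top Ht+o_\IP(1).
\]
The median is $1$-Lipschitz for the supremum norm, so it remains to study the median of the planes $(a_s,v_s)$. Exactly $k$ intercepts are negative, so this median is their level of index zero in \eqref{eq:levels}.

By Hoeffding's inequality, $u^*\to0$ in probability. Condition on $u^*$, on the block that attains it, and on the set of blocks above it. The pairs $(a_s,v_s)$ are then independent. For each of the $k$ blocks above, their density on $\{a>0\}$ is
\[
\frac{p_{s,x_n}(u^*+a/(\varphi_0S),v)}{\varphi_0S\,\IP(Z_s(x_n)>u)|_{u=u^*}}=\frac2S\big(\gamma(v)+o(1)\big),
\]
and it is at most $CS^{-1}(1+|v|)^{-d-2}$. The same holds on $\{a<0\}$ for the $k$ blocks below. The law of the slope of the median block tends to $\gamma$ in total variation. By Le Cam's Poisson approximation, the restriction of $\{(a_s,v_s)\}$ to $\{|a|\le A+R|v|\}$ converges in total variation to that of $\Pi\cup\{(0,v_0)\}$.

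Points outside this region do not contribute to $W(t,u)$ when $|t|\le R$ and $|u|\le A$. The level of index zero, truncated to $[-A,A]$, therefore converges in law on $\{|t|\le R\}$. Since $L$ is locally bounded, we conclude by letting $A\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

\paragraph{Part (ii).} Apply Lemma \ref{lem:local} with $x_n=x_h$ and $b=0$. Lower semicontinuity on larger and larger balls gives
\[
\liminf\IP(N(M;D)\ge i)\ge\IP(N_\infty\ge i)\qquad\text{for every }i\ge1 .
\]
By Lemmas \ref{lem:upper} and \ref{lem:limit}(a),
\[
\limsup\sum_{i\ge1}\IP(N(M;D)\ge i)\le\sum_jc_j(H)\lambda_\infty^j\le\sum_{i\ge1}\IP(N_\infty\ge i).
\]
Fatou's lemma now forces equality throughout and the convergence of each tail probability.

\paragraph{Part (iii).} Choose disjoint balls $U_z\subset D$ around the critical points. Fix $z$ and $R$, and tile $\R^d$ by half-open cubes of side $R\ell$. For $b\in\R^d$, let $Q$ be the cube containing $x_h+\tau H^{-1}b$. Set $F_n(b)=R^{-d}N(M;\operatorname{int}Q)$ if $Q\subset U_z$, and $F_n(b)=0$ otherwise. Each cube corresponds to a volume $|\det H|(R/\lambda)^d$ of values of $b$. By superadditivity,
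\[
N(M;U_z)\ge\frac{\lambda^d}{|\det H|}\int F_n(b)\,db .
\]
For fixed $b$, the cube $Q$ is eventually contained in $U_z$. Since $\ell=o(\tau)$, its center satisfies the hypotheses of Lemma \ref{lem:local} with $\kappa=0$. Lower semicontinuity then gives $\limsup_n\E(\rho(b)-F_n(b))_+\le\epsilon_R(b)$. These quantities are dominated by the integrable function $\rho$, so
\[
\limsup_n\E\Big(\frac1{d!}-\frac{|\det H|}{\lambda^d}N(M;U_z)\Big)_+\le\int\epsilon_R(b)\,db .
\]
The right side tends to zero as $R\to\infty$, by Lemma \ref{lem:limit}(b) and dominated convergence.

Let $C_*$ be the constant in (iii). Summing over $z$ gives $\E(C_*-\Lambda^{-d}N(M;D))_+\to0$. Lemma \ref{lem:upper} and \eqref{eq:const} give $\limsup\Lambda^{-d}\E N(M;D)\le C_*$. Together these imply $\Lambda^{-d}N(M;D)\to C_*$ in probability.

\paragraph{Part (i).} By \eqref{eq:unif}, $M\to f$ uniformly on $\bar D$ in probability. So, with probability tending to one, $U_z$ contains a bump of $M$ for every local maximum $z$ of $f$. If $\Lambda\to0$, Lemma \ref{lem:upper} gives $\E N(M;D)\le N_f+o(1)$, and hence $\IP(N(M;D)=N_f)\to1$.

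Otherwise, pass to a subsequence along which $\Lambda$ has a limit in $(0,\infty]$. If the limit is infinite, the count diverges by (iii). If it is finite, apply (ii) to one of the balls $U_z$. Since $c_d(H_z)>0$, we have $\E N_\infty>c_0(H_z)$. With probability bounded away from zero, $M$ then has more bumps than $f$ in this ball and at least as many in the others. \qed

\subsection{Proof of Proposition \ref{prop:smooth}}

We no longer use the conditioning of Lemma \ref{lem:llt}. Let $D'$ be a compact neighborhood of $\bar D$ on which $f>0$. It suffices to prove that $\sup_{D'}|M-f_h|=o_\IP(h^2)$. Indeed, we then have $\psi_h*(M-f_h)\to0$ and $\psi_h*f_h\to f$ in $C^2(\bar D)$, and we conclude as for Lemma \ref{lem:kde}. We control the median by a normal approximation of the blocks, an idea due to \citet{min}.

Fix $\varepsilon>0$ and $x\in D'$, and put $u=\varepsilon h^2/\sigma$. Then
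\[
u=o(\sqrt\nu),\qquad u\sqrt\nu\asymp mh^{d+2}\to\infty,\qquad Su^2\asymp nh^{d+4}.
\]
Let $\bar p=S^{-1}\sum_s\IP(Z_s(x)>u)$. If $u$ exceeds a large constant $u_0$, then \eqref{eq:bern} gives $4\bar p\le e^{-cu^2}$. If $u\le u_0$, apply the Berry--Esseen theorem to the inlier part of \eqref{eq:sum}, whose variance is bounded above and below. Adding the outlier shifts gives
\[
\bar p\le\frac12-cu+\frac C{S\sqrt\nu}\sum_s(1+o_s)\le\frac12-\frac{cu}2,
\]
because $\sum_so_s\le S$. In both cases, $\bar p\le1/2$ and $4\bar p(1-\bar p)\le e^{-cu^2}$. Chernoff's bound yields
\[
\IP\big(M(x)-f_h(x)>\varepsilon h^2\big)\le\big(4\bar p(1-\bar p)\big)^{S/2}\le\exp(-c\,\varepsilon^2nh^{d+4}).
\]
The lower tail is handled in the same way. This bound is smaller than any power of $1/n$, and $M-f_h$ is $Cn^2$-Lipschitz. A union bound on a grid of polynomial size completes the proof. \qed

\end{document}
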